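# A Short Proof of the Sort and Snap Bounds for Zipfian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimation, under $L_1$ loss, of a Zipfian distribution with known decay rate and unknown ordering. Jacobs, Bhattacharya, Pati, Patel and Phillips (2025) proved that, for slowly growing alphabets, their Sort and Snap estimator has exponentially small risk, with an exponent within a factor 16 of the minimax exponent. We give a self-contained proof of about one page. It rests on a single identity for the difference of two counts, from which Markov's inequality gives the upper bound and the Cauchy–Schwarz inequality gives the lower bound. The two exponents agree, so the factor 16 disappears. A short appendix recovers the companion bounds for large alphabets and identifies the minimax exponent there for decay rates above 2.

## 1 INTRODUCTION

Word frequencies and many other kinds of count data are modeled by power laws. A distribution on $[k]=\{1,\dots,k\}$ is *$s$-Zipfian* if its probabilities, listed in decreasing order, are

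$$q_j=\frac{j^{-s}}{H},\qquad H=\sum_{i=1}^k i^{-s}.\tag{1}$$

We observe $n$ independent draws from such a distribution, with $k=\lfloor n^\beta\rfloor$. The rate $s>0$ is known, so the only unknown is which category carries which probability. The Sort and Snap estimator of Jacobs et al. (2025) gives probability $q_j$ to the category with the $j$th largest count.

Their main result, Theorem 4.2 of that paper, concerns $\beta<1/(2+\max(1,s))$. It involves an explicit sequence $\lambda_n$ of polynomial growth. Up to lower order terms in the exponent, the risk of Sort and Snap is at most $e^{-\lambda_n/16}$, and the minimax risk is at least $e^{-\lambda_n}$. We give a simpler proof, which shows that both risks are $e^{-(1/4+o(1))\lambda_n}$.

**Prior Work** Jacobs et al. (2025) confine every standardized count to an interval using a Bernstein inequality. They separate these intervals through a recursively defined segmentation of the ranks, and then split the risk over two good events. Their lower bound uses the Kullback–Leibler form of the two-point method of Le Cam (1973). The full argument takes nine lemmas and two theorems in their appendix. The shortened version for $s>1$ in their Section 5 still needs the Bernstein inequality and the segmentation.

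The closest precedent for our upper bound is Dyer and Owen (2012, Lemmas 1 and 2 of the arXiv version). For independent Poisson counts with Zipfian means and $s>1$, they bound the probability of a wrong ordering by a Chernoff bound for adjacent counts, a union bound and the mean value theorem. Their bound already has the constant $s^2/4$. Our upper bound is their argument carried over to multinomial counts. They do not study estimation risk or minimax lower bounds.

The exponent that appears is the Chernoff (1952) information between a distribution and its image under a transposition. Arnal et al. (2024, Theorem 1 and the corollary after it) show that this quantity governs the minimax error in finding the mode of a multinomial. Their lower bound uses the method of types, and loses a factor $(n+1)^k$ as well as a constant depending on the distribution. That loss is too large for the upper part of our range of $\beta$. Gao (2017) finds related exponential rates for ranking from pairwise data.

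**Our Contributions** We show that the identity behind the Chernoff bound also gives the matching lower bound. When two counts tie, the data cannot distinguish the two categories, and the identity bounds the probability of a tie from below with a loss of only $n+1$, whatever $k$ is. This step adapts the standard Cauchy–Schwarz bound on the return probability of a symmetric random walk.

The result is a two-sided, finite-sample bound for any list of distinct probabilities (Theorem 4.1). Substituting (1) gives the main theorem of Jacobs et al. for all its parameter values, with the sharp constant (Theorem 4.2). No concentration theorem or testing inequality is imported. We also treat their truncated estimator (Theorem 4.3). Their separate analysis of the empirical proportion estimator is neither used nor reproved.

## 2 NOTATION AND DEFINITIONS

Let $k\ge2$, and let $\boldsymbol q$ be a probability vector with $q_1>\dots>q_k>0$. Write $\mathcal P(\boldsymbol q)$ for the set of its rearrangements. The sample $Y_1,\dots,Y_n$ is drawn independently from some $\boldsymbol p\in\mathcal P(\boldsymbol q)$, and $X_j$ is the number of draws equal to $j$. The minimax risk is

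$$M_n(\boldsymbol q)=\inf_{\hat\mu}\ \max_{\boldsymbol p\in\mathcal P(\boldsymbol q)}\mathbb E_{\boldsymbol p}\|\hat\mu-\boldsymbol p\|_1,$$

where $\hat\mu$ ranges over all functions of the sample. For $i<j$, put

$$\delta_{i,j}=(\sqrt{q_i}-\sqrt{q_j})^2\in(0,1),\qquad \delta=\min_{j<k}\delta_{j,j+1}.$$

In the *Zipfian setting*, $\boldsymbol q$ is given by (1), $k=\lfloor n^\beta\rfloor$, and $s,\beta>0$ are fixed as $n\to\infty$. Let $B(s)=2+\max(1,s)$. Let $L_n=\log n$ if $s=1$, and $L_n=1$ otherwise. With $\zeta$ the Riemann zeta function, define

$$\lambda_n=C^*_{s,\beta}\frac{n^{1-\beta B(s)}}{L_n},\qquad
C^*_{s,\beta}=s^2\begin{cases}1-s&0<s<1\\ 1/\beta&s=1\\ 1/\zeta(s)&s>1.\end{cases}$$

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, with $C$ independent of $n$. We write $a_n\asymp b_n$ if this holds in both directions, and $a_n\sim b_n$ if $a_n/b_n\to1$.

## 3 SORT AND SNAP ESTIMATORS

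Both estimators below are due to Jacobs et al. (2025). Choose a permutation $\hat\pi$ with $X_{\hat\pi(1)}\ge\dots\ge X_{\hat\pi(k)}$, breaking ties by any rule. ***Sort and Snap*** (SS) and its worst case risk are

$$\hat{\boldsymbol p}(\hat\pi(j))=q_j,\qquad S_n(\boldsymbol q)=\max_{\boldsymbol p\in\mathcal P(\boldsymbol q)}\mathbb E_{\boldsymbol p}\|\hat{\boldsymbol p}-\boldsymbol p\|_1 .$$

***Truncated Sort and Snap*** (TSS) with threshold $T$ is

$$\hat{\boldsymbol p}_T(\hat\pi(j))=\begin{cases}q_j&j\le T\\ X_{\hat\pi(j)}/n&j>T.\end{cases}$$

Our upper bounds hold for every tie-breaking rule. In proving them we may therefore name the categories so that $\boldsymbol p=\boldsymbol q$. In the Zipfian setting we abbreviate the two risks to $M_n$ and $S_n$.

## 4 ERROR BOUNDS

We state the results here. Section 5 proves Theorems 4.1 and 4.2 in full, and Appendix A proves Theorem 4.3. The first result needs no power law.

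**Theorem 4.1** (Bounds for Any Known Probabilities)**.** *For every probability vector with $q_1>\dots>q_k>0$, $k\ge2$, and every $n\ge1$,*

$$\frac{\delta\,(1-\delta)^{n+1}}{n+2}\ \le\ M_n(\boldsymbol q)\ \le\ S_n(\boldsymbol q)\ \le\ 2k\,(1-\delta)^n .$$

**Sort And Snap Bounds** For Zipfian laws $n\delta\sim\lambda_n/4$, which yields the main theorem.

**Theorem 4.2** (SS Upper and Lower Bounds)**.** *In the Zipfian setting, let $s>0$ and $0<\beta<1/B(s)$. Then*

$$\log M_n\sim\log S_n\sim-\frac{\lambda_n}{4}.\tag{2}$$

*In particular, for $0<\tau<1-\beta B(s)$ and $h_n=n^{2(\beta(B(s)+1)-(1-\tau))}$,*

$$S_n\lesssim\min(1,h_n)\,\frac{n^{-\beta(B(s)-2)}}{L_n}\exp\Big(-\frac{1-\tau}{16}\lambda_n\Big),\tag{3}$$

$$M_n\gtrsim\frac{n^{-\beta(B(s)-1)}}{L_n}\exp\big(-(1+\tau)\lambda_n\big).\tag{4}$$

This contains all three inequalities of Theorem 4.2 of Jacobs et al. Their lower bound is (4). Their upper bounds are (3) with the factor $h_n$, and (3) with the factor $1$ when $\beta<1/(B(s)+1)$.

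**Truncated Sort And Snap Bounds** For larger alphabets the minimax risk is no longer exponentially small.

**Theorem 4.3** (TSS Upper and Lower Bounds)**.** *In the Zipfian setting, let $\beta\ge1/B(s)$.*

*(a) Let $s>2$, $0<\epsilon<\frac1{\beta(s+2)}$ and $T=\big\lceil k^{\frac1{\beta(s+2)}-\epsilon}\big\rceil-2$. With $\tau=\beta\epsilon(s/2-1)$,*

$$\max_{\boldsymbol p\in\mathcal P(\boldsymbol q)}\mathbb E_{\boldsymbol p}\|\hat{\boldsymbol p}_T-\boldsymbol p\|_1\lesssim n^{-\frac{s}{s+2}+\tau}.$$

*(b) For every $s>0$,*

$$M_n\gtrsim n^{-\frac{s+1+\beta\max(0,1-s)}{s+2}}\,L_n^{-1/3}.\tag{5}$$

*For $s>1$, the stronger bound $M_n\gtrsim n^{-\frac s{s+2}}$ holds.*

The threshold in (a) and the bound (5) are those of Theorem 4.3 of Jacobs et al. Their statement lists $\epsilon$ and $\tau$ separately, while their proof links them as in (a). Remark A.1 shows that a link is necessary. Since $\tau$ can be made arbitrarily small, the last assertion of (b) gives $M_n=n^{-s/(s+2)+o(1)}$ for $s>2$. This closes the gap in the exponent that they left open.

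## 5 PROOFS

### 5.1 Comparing Two Counts

**Lemma 5.1.** *Let $\boldsymbol p=\boldsymbol q$, $i<j$ and $\rho=1-\delta_{i,j}$. Then*

$$\mathbb P(X_j\ge X_i)\le\rho^n,\qquad\text{and for even }n,\qquad \mathbb P(X_j=X_i)\ge\frac{\rho^n}{n+1}.$$

*Proof.* Let $D_m$ be the number of $j$'s minus the number of $i$'s among the first $m$ draws, and let $t=\sqrt{q_i/q_j}>1$. By independence,

$$\mathbb E\,t^{D_m}=\big(1-q_i-q_j+tq_j+q_i/t\big)^m=\rho^m.\tag{6}$$

Markov's inequality gives $\mathbb P(D_n\ge0)=\mathbb P(t^{D_n}\ge1)\le\rho^n$, which is the first claim.

Now let $n=2m$. Exchanging the letters $i$ and $j$ maps the strings of length $m$ with $D_m=d$ bijectively onto those with $D_m=-d$. It multiplies the probability of each by $(q_i/q_j)^d$. Hence $\mathbb P(D_m=-d)=t^{2d}\,\mathbb P(D_m=d)$. The two halves of the sample are independent and identically distributed, so Cauchy–Schwarz and (6) give

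$$\begin{aligned}
\mathbb P(D_n=0)&=\sum_{d=-m}^m\mathbb P(D_m=d)\,\mathbb P(D_m=-d)\\
&=\sum_{d=-m}^m\big(t^d\,\mathbb P(D_m=d)\big)^2\ \ge\ \frac{(\mathbb E\,t^{D_m})^2}{2m+1}=\frac{\rho^n}{n+1}.\qquad\square
\end{aligned}$$

### 5.2 A Minimax Lower Bound From Ties

*Proof of the lower bound in Theorem 4.1.* Choose $j$ with $\delta_{j,j+1}=\delta$, and let $\boldsymbol q'$ be $\boldsymbol q$ with entries $j$ and $j+1$ exchanged. Then

$$\|\boldsymbol q-\boldsymbol q'\|_1=2(\sqrt{q_j}-\sqrt{q_{j+1}})(\sqrt{q_j}+\sqrt{q_{j+1}})\ge2\delta.$$

Each sample in the event $A=\{X_j=X_{j+1}\}$ has the same probability under $\boldsymbol q$ and $\boldsymbol q'$. For any estimator $\hat\mu$, the triangle inequality therefore gives

$$\begin{aligned}
\mathbb E_{\boldsymbol q}\|\hat\mu-\boldsymbol q\|_1+\mathbb E_{\boldsymbol q'}\|\hat\mu-\boldsymbol q'\|_1
&\ge\mathbb E_{\boldsymbol q}\Big[\big(\|\hat\mu-\boldsymbol q\|_1+\|\hat\mu-\boldsymbol q'\|_1\big)\mathbb I(A)\Big]\\
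&\ge2\delta\,\mathbb P_{\boldsymbol q}(A).
\end{aligned}$$

For even $n$, Lemma 5.1 now yields $M_n(\boldsymbol q)\ge\delta(1-\delta)^n/(n+1)$, which exceeds the claimed bound. For odd $n$, apply this to $n+1$. We have $M_n(\boldsymbol q)\ge M_{n+1}(\boldsymbol q)$ because an estimator may ignore a draw. $\square$

### 5.3 Sort And Snap Upper Bound

*Proof of the upper bound in Theorem 4.1.* The inequality $M_n(\boldsymbol q)\le S_n(\boldsymbol q)$ holds by definition. Take $\boldsymbol p=\boldsymbol q$. The loss of SS is zero when $X_1>\dots>X_k$, and is at most 2 otherwise. By Lemma 5.1,

$$\mathbb E\|\hat{\boldsymbol p}-\boldsymbol q\|_1\le2\sum_{j<k}\mathbb P(X_{j+1}\ge X_j)\le2k(1-\delta)^n.\qquad\square$$

### 5.4 The Zipfian Exponent For Small $\beta$

*Proof of Theorem 4.2.* The mean value theorem applied to $x^{-s/2}$ gives

$$\delta_{j,j+1}=\frac{s^2}{4H\,\xi_j^{\,s+2}}\quad\text{for some }\xi_j\in(j,j+1).\tag{7}$$

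So $\delta_{j,j+1}$ decreases in $j$, and $\delta=\delta_{k-1,k}$. Comparison with an integral gives $H\sim k^{1-s}/(1-s)$ for $s<1$ and $H\sim\log k$ for $s=1$, while $H\to\zeta(s)$ for $s>1$. Since $k\sim n^\beta$, in each case and for every $\beta>0$,

$$n\delta\sim\frac{ns^2}{4Hk^{s+2}}\sim\frac{\lambda_n}{4}.\tag{8}$$

Take logarithms in Theorem 4.1. As $\delta\to0$, both $n\log(1-\delta)$ and $(n+1)\log(1-\delta)$ are asymptotic to $-\lambda_n/4$. The remaining terms $\log\delta$, $\log(n+2)$ and $\log 2k$ are $O(\log n)$. This is $o(\lambda_n)$ because $\beta B(s)<1$, and (2) follows.

For the same reason, the logarithms of the right sides of (3) and (4) are asymptotic to $-\frac{1-\tau}{16}\lambda_n$ and $-(1+\tau)\lambda_n$. Since $\frac{1-\tau}{16}<\frac14<1+\tau$, both inequalities follow from (2). $\square$

## 6 DISCUSSION AND OPEN PROBLEMS

Sorting depends only on the signs of differences of counts. Working with these differences directly removes the need to control each count in its own interval, and with it the segmentation. The separate treatment of polynomial prefactors is also unnecessary, since any slack in the constant multiplying $\lambda_n$ absorbs them. By (2), the earlier factor 16 consisted of a factor 4 in the upper bound and a factor 4 in the lower bound.

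Our bounds for small $\beta$ still differ by a polynomial factor: *does $S_n/M_n$ stay bounded when $\beta<1/B(s)$?* We also do not address the question of Jacobs et al. on adapting to an unknown $s$.

## A BOUNDS FOR LARGE ALPHABETS

This appendix proves Theorem 4.3. The main theorem does not depend on it.

### A.1 Upper bound for TSS

*Proof of Theorem 4.3(a).* Take $\boldsymbol p=\boldsymbol q$. We have $H\asymp1$ and $T\sim n^{\frac1{s+2}-\beta\epsilon}$, so $T\to\infty$ and $T=o(k)$. Let $G$ be the event that $X_i>X_j$ whenever $i\le T$ and $j>i$. For each such pair, (7) gives $\delta_{i,j}\ge\delta_{i,i+1}\ge\delta_{T,T+1}$. By Lemma 5.1 and (7),

$$\mathbb P(G^c)\le k^2e^{-n\delta_{T,T+1}},\qquad n\delta_{T,T+1}\asymp n^{\beta\epsilon(s+2)}.$$

Thus $\mathbb P(G^c)$ decays faster than every power of $n$.

On $G$, TSS is exact on categories $1,\dots,T$ and equals $X_j/n$ on the others. Its loss never exceeds 3, since its entries are nonnegative and sum to at most 2. Also $\mathbb E|X_j/n-q_j|\le\sqrt{\operatorname{Var}(X_j/n)}\le\sqrt{q_j/n}$. As $s>2$,

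$$\mathbb E\|\hat{\boldsymbol p}_T-\boldsymbol q\|_1\le3\,\mathbb P(G^c)+\sum_{j>T}\sqrt{\frac{q_j}{n}}\lesssim\frac{T^{1-s/2}}{\sqrt n}\asymp n^{-\frac s{s+2}+\tau}.\qquad\square$$

**Remark A.1.** For a given $\epsilon$, no smaller $\tau$ is possible. Berend and Kontorovich (2013, Theorem 1) show that $\mathbb E|X-np|\ge\sqrt{np(1-p)/2}$ for $X\sim\mathrm{Binomial}(n,p)$, when $n\ge2$ and $1/n\le p\le1-1/n$. For large $n$ this applies to every $q_j$ with $T<j\le2T$. The risk of TSS is therefore at least

$$\sum_{T<j\le2T}\mathbb E|X_j/n-q_j|-2\,\mathbb P(G^c)\gtrsim \frac{T^{1-s/2}}{\sqrt n}.$$

### A.2 Minimax lower bound

We exchange many pairs at once, following the standard argument of Assouad (1983).

**Lemma A.2.** *For any collection $\mathcal I$ of disjoint pairs $(i,j)$ in $[k]$ with $i<j$,*

$$M_n(\boldsymbol q)\ge\frac12\sum_{(i,j)\in\mathcal I}(q_i-q_j)(1-\delta_{i,j})^{2n}.$$

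*Proof.* Consider the $2^{|\mathcal I|}$ vectors obtained from $\boldsymbol q$ by exchanging the entries within any subcollection of the pairs. The maximum risk of an estimator $\hat\mu$ is at least its average risk over these vectors. Since the pairs are disjoint, it suffices to bound the contribution of each pair to that average.

Fix $(i,j)\in\mathcal I$ and put $\ell(\boldsymbol p)=|\hat\mu_i-p_i|+|\hat\mu_j-p_j|$. The vectors split into couples $\boldsymbol p,\boldsymbol p'$ that differ only by the exchange of $i$ and $j$. For each couple and every sample, $\ell(\boldsymbol p)+\ell(\boldsymbol p')\ge2(q_i-q_j)$.

Let $P$ and $P'$ be the mass functions of the sample under $\boldsymbol p$ and $\boldsymbol p'$. Summing over samples, $\sum\sqrt{PP'}=\big(\sum_a\sqrt{p_ap'_a}\big)^n=(1-\delta_{i,j})^n$. By Cauchy–Schwarz,

$$(1-\delta_{i,j})^{2n}\le\sum\min(P,P')\cdot\sum\max(P,P')\le2\sum\min(P,P').$$

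Hence

$$\frac{\mathbb E_{\boldsymbol p}\ell(\boldsymbol p)+\mathbb E_{\boldsymbol p'}\ell(\boldsymbol p')}2\ge(q_i-q_j)\sum\min(P,P')\ge\frac12(q_i-q_j)(1-\delta_{i,j})^{2n}.$$

Average over the couples and sum over $\mathcal I$. $\square$

*Proof of Theorem 4.3(b).* Let $x=(n/H)^{1/(s+2)}$. Since $H\asymp n^{\beta\max(0,1-s)}L_n$, the right side of (5) has order $x/n$. Since $\beta\ge1/B(s)$, the sequence $\lambda_n$ is bounded, and (8) gives $x\lesssim k$. For each large $n$ one of two cases applies, with constants depending only on $s$ and $\beta$.

*Case 1: $x\ge1$.* Put $m=\min(\lceil x\rceil,\lfloor k/4\rfloor)\asymp x$, and use the $m$ pairs $(2r-1,2r)$ with $m<r\le2m$. By the mean value theorem and (7), each of these pairs $(i,j)$ satisfies

$$q_i-q_j\asymp\frac{x^{-s-1}}H=\frac xn,\qquad\delta_{i,j}\asymp\frac{x^{-s-2}}H=\frac1n .$$

Lemma A.2 gives $M_n\gtrsim x^2/n\ge x/n$.

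*Case 2: $x<1$.* Now every $\delta_{i,j}\le q_1=1/H<1/n$. Put $m=\lfloor k/2\rfloor$ and use the pairs $(j,j+m)$ with $j\le m$. We have $q_{j+m}\le2^{-s}q_j$ and $\sum_{j\le m}q_j\ge m/k\ge1/3$. Lemma A.2 gives $M_n\gtrsim1\ge x/n$.

This proves (5). If $s>1$, then $x\asymp n^{1/(s+2)}$, so Case 1 applies for all large $n$ and $M_n\gtrsim x^2/n\asymp n^{-s/(s+2)}$. $\square$
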